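# OPTIMAL RATES FOR THE VARIANCE OF A NORMAL MIXTURE WHOSE MIXING DISTRIBUTION HAS AN EDGE

Claude

*Autonomous unpublished manuscript*

The standard deviation of the kernel in a normal mean mixture is identifiable once the mixing distribution omits an interval. We determine how fast it can then be estimated, assuming a moment of some positive order. Suppose that the mixing distribution is carried by a finite union of intervals, other than the whole line, and satisfies a doubling condition at the endpoints. The minimax rate is then $(\log\log n/\log n)^4$, $(\log n)^{-3}$ or $(\log n)^{-2}$, according as the union contains zero, one or two half-lines. Thinner edges give a continuum of slower minimax rates, which are also found. For doubling distributions on uniformly perfect sets with bounded, nonempty boundary, the rate is given by an escape probability of planar Brownian motion. All these rates are attained by one estimator that uses no information about the support: the bandwidth that Roeder (1992) selects from log spacings.

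*Key words and phrases.* Deconvolution, harmonic measure, minimax rate, normal mixtures, spacings, unknown variance.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from the density

$$f_0(x)=f(x;Q_0,h_0)=\int\phi_{h_0}(x-\theta)\,Q_0(d\theta),\tag{1.1}$$

where $\phi_h$ is the $N(0,h^2)$ density and neither $Q_0$ nor $h_0$ is known. Our aim is to estimate $h_0$, that is, to decide how much of the spread in the data is noise.

Let $\mathscr F_h$ be the family of all densities $f(\cdot;Q,h)$ with a given $h$. These families shrink as $h$ grows, because variance can always be moved from the kernel into the mixing distribution. In general, therefore, $h_0$ cannot be recovered. It can be recovered if $Q_0$ gives no mass to some interval, as happens when the means are bounded or nonnegative. In that case $h_0$ is the largest $h$ for which $f_0\in\mathscr F_h$.

The known rates are slow. Matias (2002) showed that logarithmic rates are unavoidable. Butucea and Matias (2005) obtained the minimax rate $\log\log n/\log n$ when the characteristic function of $Q_0$ is bounded below by a power.

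Less is known under conditions on the support. Schwarz and Van Bellegem (2010) proved consistency when $Q_0$ vanishes on a set of positive length. Kneip, Simar and Van Keilegom (2015) studied the stochastic frontier problem, in which $Q_0$ has a density on a half-line with a jump at the endpoint, and obtained the upper bound $(\log n)^{-2}$. Kotekal (2024) showed that $\log\log n/\log n$ is the minimax rate when the means are only known to be bounded.

Roeder (1992) treated $h$ as a smoothing parameter for estimating $f_0$ and chose it as follows. Let $I_k=(X_{(k)},X_{(k+1)}]$, let $F(I_k;Q,h)$ be the mass that $f(\cdot;Q,h)$ gives to $I_k$, and put

$$\operatorname{LPS}(Q,h)=\sigma^{-1}\sum_{k=1}^{n-1}\{\log F(I_k;Q,h)-\mu_n\}.$$

Here $\sigma^2=\pi^2/6-1$, and $-\mu_n$ is $\log(n+1)$ plus Euler's constant. The law of $n^{-1/2}\operatorname{LPS}(Q_0,h_0)$ does not depend on $f_0$ and tends to $N(0,1)$ (Darling, 1953). The rule in Roeder's Theorem 4.2, with its free constant set to 1, takes the widest kernel that still fits:

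$$\hat h_n=\sup\Big\{h:\ \sup_Q\operatorname{LPS}(Q,h)>-(n\log n)^{1/2}\Big\}.\tag{1.2}$$

The inner supremum is over all probability measures. Roeder proved that $\hat h_n$ eventually exceeds $h_0$, but did not study how far apart they are.

Taking the largest variance compatible with the data is also the idea behind Lindsay's (1989) moment estimator, and it is an instance of Donoho's (1988) one-sided inference. For recent work involving the normal component of a mixing distribution, or selectors of this type, see Kim and Sen (2026) and the preprint arXiv:2612.13478.

We show that $\hat h_n$ estimates $h_0$ at the minimax rate over each of a family of classes. The classes are defined by a moment bound, the shape of the support and the amount of mass near its edges. At a uniform or beta mixing distribution the error of $\hat h_n$ has exact order $(\log\log n/\log n)^4$, the fourth power of the worst-case rate for bounded means. At an exponential or half-normal mixing distribution it has exact order $(\log n)^{-3}$, which improves the bound for the frontier problem.

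The upper bounds rest on one observation. Let $G\ge0$. If a measure has a normal component of variance $t$, then the logarithm of the integral of $G(\cdot+a)$ against it has second derivative at least $-1/t$ in $a$. Near an edge of $Q_0$ we construct a function $G$ whose integrals can be estimated accurately and for which this logarithm grows like a large multiple of $\sqrt a$. The concavity of the square root then forces $t$ to be small.

Section 2 states the results. Section 3 relates a Brownian escape probability to the growth of entire functions near the support. Section 4 proves the upper and lower bounds. The one fact needed about the fit of the spacings estimator is proved in the Appendix.

## 2. Major results

Write $J(x,s)=[x-s,x+s]$. Let $K\ne\mathbb R$ be closed, $M\ge2$ and $0\le\beta\le\infty$. Define $\mathscr P_\beta(K,M)$ to be the set of pairs $(Q,h)$ such that

$$1/M\le h\le M,\qquad Q(K)=1,\qquad\int|\theta|^{1/M}Q(d\theta)\le M,$$

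and such that, at every point $x$ of the boundary $\partial K$ of $K$ in $\mathbb R$,

$$\begin{aligned}Q(J(x,2s))&\le M\,Q(J(x,s))&&\text{for all }s>0,&&\text{if }\beta=0,\\ Q(J(x,s))&\ge\exp(-Ms^{-\beta})&&\text{for }0<s\le1,&&\text{if }0<\beta<\infty.\end{aligned}$$

Nothing is required at the boundary when $\beta=\infty$. The doubling condition for $\beta=0$ holds, for some $M$, when the mass within $s$ of each endpoint is of the order of a power of $s$. No density is assumed.

**THEOREM 2.1.** *Let $K\neq\mathbb R$ be a finite union of nondegenerate closed intervals. Put*

$$k_n=\begin{cases}\log n/\log\log n,&\text{if $K$ is bounded},\\(\log n)^{3/4},&\text{if $K$ is unbounded on one side},\\(\log n)^{1/2},&\text{if $K$ is unbounded on both sides},\end{cases}\qquad\delta_n=k_n^{-(4+2\beta)/(1+2\beta)},$$

*with $\delta_n=1/k_n$ when $\beta=\infty$.*

(i) *For every $M$ there is a $C$ such that $P\{0\le\hat h_n-h_0\le C\delta_n\}\to1$, uniformly over $(Q_0,h_0)\in\mathscr P_\beta(K,M)$.*

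(ii) *If $M$ is large enough, depending on $K$ and $\beta$, there is a $c>0$ such that*

$$\liminf_n\ \inf_{T_n}\ \sup_{(Q_0,h_0)\in\mathscr P_\beta(K,M)}P\{|T_n-h_0|\ge c\delta_n\}\ge\tfrac12,$$

*where the infimum is over all estimators.*

The two ends of this scale are as follows. The upper right entry is Kotekal's rate. To our knowledge the other minimax rates in the theorem are new.

| $K$ | Doubling edges ($\beta=0$) | Support condition only ($\beta=\infty$) |
|---|---|---|
| Bounded interval | $(\log\log n/\log n)^4$ | $\log\log n/\log n$ |
| Half-line | $(\log n)^{-3}$ | $(\log n)^{-3/4}$ |
| Line with a gap | $(\log n)^{-2}$ | $(\log n)^{-1/2}$ |

The three rates for $\beta=0$ come from one formula. It holds for much more general supports, and it is exact at individual mixing distributions.

Call a closed set $K\ne\mathbb R$ *admissible* if it has more than one point, has bounded boundary and is uniformly perfect. The last condition means that, for some $\kappa>0$, the set $K$ meets $\{\theta:\kappa s\le|\theta-x|\le s\}$ whenever $x\in K$ and $0<s<\operatorname{diam}K$. Regard $K$ as a subset of the complex plane. Let $p_n(x)$ be the probability that a planar Brownian motion started at $x$ reaches height $\pm(\log n)^{1/2}$ before it hits $K$, and set

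$$r_n=\min\{\operatorname{dist}(x,K):\ x\in\mathbb R,\ p_n(x)\ge1/\log n\}.\tag{2.1}$$

Call a distribution $Q_0$ with support $K$ *regular* if it has a moment of some positive order and $dQ_0=e^{-W}d\nu$, where

- $W\ge0$ has a bounded, continuous second derivative on $\mathbb R$;
- $\nu(J(x,2s))\le C\nu(J(x,s))$ for some $C$, all $x\in K$ and all $s>0$.

The beta, gamma, Pareto, truncated normal and Cantor distributions are regular and have admissible supports.

**THEOREM 2.2.** *Let $K$ be admissible.*

(i) *For every $M$ there is a $C$ such that $P\{0\le\hat h_n-h_0\le Cr_n^2\}\to1$, uniformly over $\mathscr P_0(K,M)$.*

(ii) *Let $Q_0$ be regular with support $K$, and let $h_0>0$ and $0<\varepsilon<1$. There are a constant $c>0$ and probability measures $Q_n$ with $|dQ_n/dQ_0-1|\le\varepsilon$ such that*

$$n\int\big|f(\cdot;Q_n,h_0+cr_n^2)-f(\cdot;Q_0,h_0)\big|\to0.$$

(iii) *For $Q_0$ and $h_0$ as in* (ii), *there are constants $0<c<C$ such that*

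$$P\{cr_n^2\le\hat h_n-h_0\le Cr_n^2\}\to1.$$

By (ii), a statistician who is told the support, and is also told the mixing distribution to within a relative error $\varepsilon$, still cannot improve on the rate of $\hat h_n$. The perturbations in (ii) are bounded but need not be smooth. The theorem therefore leaves open whether smoothness assumptions on a mixing density permit faster rates.

**REMARK.** Suppose that the means have a density bounded away from zero and infinity on a convex body in $\mathbb R^p$, and zero elsewhere, and that the noise is $N(0,\Sigma)$ with $\Sigma$ positive definite. By convexity, every one-dimensional projection of the mixing distribution is doubling at its endpoints. Applying (1.2) to $p(p+1)/2$ projections estimates all of $\Sigma$ at the rate $(\log\log n/\log n)^4$.

## 3. Behavior of the escape probability

Throughout this section $K$ is admissible and $H$ is large. Eventually $H$ will be a multiple of $(\log n)^{1/2}$. We write $z=x+iy$ and $d(z)=\operatorname{dist}(z,K)$, and $D(z,s)$ denotes the closed disc of radius $s$ about $z$. The letters $c$ and $C$ stand for positive constants that may change from line to line and do not depend on $H$, $s$ or $n$.

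Pommerenke (1979) proved that a uniformly perfect set satisfies $\operatorname{cap}(K\cap D(a,s))\ge cs$ for $a\in K$ and $s\le1$, where cap denotes logarithmic capacity. Let $\pi$ be the equilibrium measure of $K\cap D(a,s)$. The function $\int\log(s/|z-\theta|)\,\pi(d\theta)$ is then harmonic off $K$ and at most $C$ everywhere. It is at least $-\log2$ on $D(a,s)$ and at most $-\log3$ on the boundary of $D(a,4s)$.

By optional stopping, a Brownian motion $Z$ started in $D(a,s)$ hits $K$ before leaving $D(a,4s)$ with probability at least $c$. Iteration gives a $\gamma>0$ such that

$$P_z\{Z\text{ leaves }D(a,R)\text{ before hitting }K\}\le C(|z-a|/R)^\gamma,\qquad a\in K,\ R\le1.\tag{3.1}$$

Let $\tau$ be the first time at which $Z\in K$ or $|\operatorname{Im}Z|\ge H$, and define

$$V(z)=V_H(z)=H\,E_z|\operatorname{Im}Z_\tau|.$$

For $|y|\le H$ this is $H^2$ times the probability of reaching height $\pm H$ before $K$. The function $V$ vanishes on $K$, is continuous by (3.1), and satisfies

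$$H|y|\le V(z)\le H^2+H|y|.$$

It is harmonic off $K\cup\{|y|=H\}$. On that set it equals its subharmonic minorant $H|y|$. Hence $V$ is subharmonic in the whole plane. Put

$$m(s)=m_H(s)=\sup\{V(x):x\in\mathbb R,\ d(x)\le s\},\qquad\bar m(s)=\sup\{V(z):d(z)\le s\}.$$

Since $\partial K$ is compact, the first supremum is attained and $m$ is continuous.

**LEMMA 3.1.** *The following bounds hold.*

(a) *$m(\lambda s)\le C\lambda^{1/2}m(s)$ for $\lambda\ge1$ and $s>0$.*

(b) *$V(z)\le H|y|+Cm(d(z))$ for all $z$.*

(c) *$m(s)\ge cHs^{1/2}$ and $\bar m(s)\le Cm(s)$ for $s\le1$.*

(d) *$\bar m(\varepsilon s)\le C\varepsilon^\gamma m(s)$ for $0<\varepsilon,s\le1$.*

PROOF. (a) Consider a real point at distance $b\in(s,\lambda s]$ from $K$. Choose coordinates so that the point is $b$, with $0\in K$ and $(0,2b)\cap K=\varnothing$.

Suppose first that $b\le H$. Harnack's inequality gives $V\ge cV(b)$ on the arc $\{|z|=b,\ |\arg z|\le\pi/6\}$. The map $\sqrt z$ takes the slit disc $\{|z|<b\}\setminus(-b,0]$ to a half-disc. It shows that the arc has harmonic measure at least $c(s/b)^{1/2}$ in the slit disc, seen from $s$. Thus $V(s)\ge c(s/b)^{1/2}V(b)$.

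If $b>H$, the square $(0,2H)\times(-H,H)$ misses $K$, so $V(H)\ge H^2/2\ge V(b)/2$. This is enough when $s\ge H$. When $s<H$, apply the first case with $b=H$.

(b) We may assume $|y|<H$. Stop $Z$ when it first reaches the real axis or height $\pm H$. The second event contributes $H|y|$ to $V(z)$. On the first, the law of the stopping point is dominated by that of $x+|y|U$, with $U$ standard Cauchy. By (a), this event contributes at most

$$E\,m\big(d(z)(1+|U|)\big)\le Cm(d(z)).$$

(c) Fix a real point outside $K$ and within distance 1 of it. The mean value property at this point, together with $V\ge H|y|$, gives $m(1)\ge cH$. The first claim follows from (a), and the second then follows from (b).

(d) Apply (3.1) with $R=s$ at the point of $K$ nearest to $z$, and use (c). □

Let $r(H)$ be the smallest $s$ with $m_H(s)=1$, so that $r_n=r((\log n)^{1/2})$. Clearly $m_H\le H^2$, and $m_{\lambda H}\le\lambda^2m_H$ for $\lambda\ge1$. Parts (c) and (d) therefore give

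$$H^{-C}\le r(H)\le CH^{-2},\qquad r(\lambda H)\ge c_\lambda\,r(H)\quad(\lambda\ge1).\tag{3.2}$$

**LEMMA 3.2.** *Let $K$ be as in Theorem 2.1, and let $k=k(H)$ equal $H^2/\log H$, $H^{3/2}$ or $H$ in the three cases listed there. Then $m(s)\asymp ks^{1/2}$ for $s\le1$, and hence $r(H)\asymp k^{-2}$.*

PROOF. Every point of $K$ is an end of a segment of fixed length contained in $K$. The slit disc therefore gives (3.1) with $\gamma=1/2$. By Lemma 3.1(a) and (d), $m(s)\asymp s^{1/2}m(1)$. It remains to estimate $m(1)/H^2$, which is a supremum of escape probabilities from a bounded set of starting points.

Suppose that $K$ is bounded. The Green function of the complement of a segment in $K$, with pole at infinity, is at least $c\log H$ at height $H$. Hence the escape probability is at most $C/\log H$. Conversely, start at $\max K+1$. The Green function for the convex hull of $K$ shows that $Z$ leaves $D(0,2H)$ before hitting $K$ with probability at least $c/\log H$. From there it reaches height $\pm H$ before $K$ with probability at least $c$.

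Suppose that $K$ is unbounded on one side. The slit disc of radius $H$ about the end of the half-line gives the upper bound $CH^{-1/2}$. Since $m(H)\ge H^2/2$, Lemma 3.1(a) gives the matching lower bound.

Finally, suppose that $K\supset\{|x|\ge R\}$. The function $\operatorname{Re}(R^2-z^2)^{1/2}$ is harmonic off $K$ and is at least $|y|$. Hence the escape probability is at most $R/H$. The lower bound is Lemma 3.1(c). □

**REMARK.** Thinner supports give faster rates. Let $K\subset[0,1]$ be the two-piece Cantor set with contraction ratio $\alpha\le1/8$. The annuli $\alpha^{j+1}<|z|<(1-\alpha)\alpha^j$ miss $K$. Harnack's inequality and comparison with $\log|z|$ give $V(-\alpha^{j+1})\ge cV(-\alpha^j)/\log(1/\alpha)$, with $c$ absolute. It follows that $r_n=O((\log n)^{-p})$, where $p\to\infty$ as $\alpha\to0$.

The next lemma supplies the test function for the upper bounds. Fix $0<s\le1/8$ and put $v=m(s)$. Choose a real $x_1$ with $d(x_1)\le s$ and $V(x_1)=v$. Let $x_0\in\partial K$ be a point of $K$ nearest to $x_1$, and write $w(z)=1+|z-x_1|/s$.

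**LEMMA 3.3.** *There are constants $B\ge1$ and $c_1>0$, depending only on $K$, and an entire function $g$ such that*

(i) *$|g|\ge e$ on $J(x_1,c_1s)$;*

(ii) *$w|g|\le1$ on $K$;*

(iii) *$w(x)|g(x)|\le\exp(B\lambda^{1/2})$ for real $x$ with $d(x)\le\lambda s$, where $\lambda\ge1$;*

(iv) *$w(z)|g(z)|\le\exp\{B(H^2+H|y|)/v\}$ for all $z$.*

PROOF. We first modify $V/v$ so that it decays along $K$. Let $\Lambda=(2\pi v)^{-1}\Delta V$ be its Riesz measure, which in the strip $|y|<H$ is carried by $K$. For $a\in K$, Jensen's formula states that the mean of $V/v$ over the circle $|z-a|=\rho$ equals

$$\int_0^\rho\Lambda(D(a,\rho'))\,\frac{d\rho'}{\rho'}.$$

By Lemma 3.1 this mean is at most $C(\rho/s)^\gamma$ for $\rho\le8s$. Hence

$$\Lambda(D(a,\rho))\le C(\rho/s)^\gamma,\qquad a\in K,\ \rho\le2s.\tag{3.3}$$

For $a=x_0$ and $\rho=2s$ the mean is at least $1/3$, by the Poisson inequality at $x_1$. Radii below a small fixed multiple of $s$ contribute at most $1/6$ to the integral. Therefore $\Lambda(D(x_0,2s))\ge c$.

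Let $\Lambda_0$ be the restriction of $\Lambda$ to $D(x_0,2s)$, normalized to have mass 1, and put

$$p(z)=\int\log(|z-\theta|/s)\,\Lambda_0(d\theta).$$

By (3.3), $p$ is continuous and $|p-\log w|\le C$. For all sufficiently small $\eta>0$, the function $\varphi=V/v-\eta p$ is subharmonic. Lemma 3.1(d) gives $d(x_1)\ge cs$, so $\varphi$ is harmonic on a disc of radius $cs$ about $x_1$. On that disc write $\varphi=\operatorname{Re}\Psi$, with $\Psi$ holomorphic.

We now pass to an entire function, working in the variable $\zeta=(z-x_1)/s$. Theorem 4.4.2 of Hörmander (1990) states that, for a subharmonic weight $\Phi$, the equation $\bar\partial u=u_1$ has a solution with

$$\int|u|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int|u_1|^2e^{-\Phi}.$$

Let $\chi(\zeta)$ be a fixed smooth cutoff that is supported in the above disc and equals 1 near 0. For $A>0$, take $\Phi=2A\varphi$ and $u_1=e^{A\Psi}\bar\partial\chi/\zeta$. Then $g_0=\chi e^{A\Psi}-\zeta u$ is entire, and

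$$|g_0(x_1)|=e^{A\varphi(x_1)}\ge e^{A(1-C\eta)},\qquad\int|g_0|^2e^{-2A\varphi}(1+|\zeta|^2)^{-3}\le C.$$

The constants do not depend on $A$ or $\eta$. The submean inequality for $|g_0|^2$ on $D(z,\varepsilon s)$, with $\varepsilon\le1$, gives

$$|g_0(z)|\le C\varepsilon^{-1}w(z)^{3-A\eta}\exp\Big\{CA\eta+\frac Av\sup_{D(z,\varepsilon s)}V\Big\}.$$

Choose $\eta$ so that $C\eta\le1/8$, and $\varepsilon$ so that $\bar m(\varepsilon s)\le v/8$. Then choose $A$ so that $A\eta\ge4$, $C/\varepsilon\le e^{A/4}$ and $e^{3A/8}\ge2e$. These choices depend only on $K$. The function $g=e^{-A/2}g_0$ satisfies $|g(x_1)|\ge2e$ and

$$w(z)|g(z)|\le\exp\Big\{\frac Av\sup_{D(z,\varepsilon s)}V-\frac A8\Big\}.$$

This gives (ii) and (iv) directly, and (iii) by Lemma 3.1(a)–(c). It also gives $|g|\le C$ on $D(x_1,s)$, so (i) follows from Cauchy's estimate. □

The lower bounds need a converse, saying that entire functions of Gaussian growth cannot increase away from $K$ faster than $V$ allows. The following lemma is an inequality of Markov–Bernstein type. For polynomials and doubling weights on an interval, such inequalities are due to Mastroianni and Totik (2000). The proof uses the maximal function of Peetre (1975).

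**LEMMA 3.4.** *Let $Q_0$ be regular with support $K$, and let $b>0$. There is a $C$ such that, for $0<s\le H$ and every entire $u$ with $|u(z)|\le e^{by^2}$,*

$$\int\sup_{D(x,s)}|u|\;Q_0(dx)\le e^{C(1+\bar m(s))}\Big(\int|u|\,dQ_0+e^{-H^2}\Big).$$

PROOF. In this proof put $v=1+\bar m(s)$, and note that $s^2\le Hs\le v$. By doubling, there is an $N$ such that $\nu(J(x,\lambda\rho))\le C\lambda^{N-1}\nu(J(x,\rho))$ for $x\in K$, $\rho>0$ and $\lambda\ge1$.

We first discard the far tails. For some $\alpha>0$ and all $R\ge1$,

$$Q_0\{W>C_0H^2\}\le Ce^{-C_0H^2}R^{N-1}+CR^{-\alpha}.$$

With $R=e^{H^2/\alpha}$ and $C_0$ large, this is at most $Ce^{-H^2}$. Since $|u|\le e^{bv}$ on $D(x,s)$, the set $\{W>C_0H^2\}$ contributes at most $e^{Cv}e^{-H^2}$ to the integral. Also $W'^2\le CW$, because $W\ge0$ and $W''$ is bounded. Hence $|W'|\le CH$ wherever $W\le(C_0+1)H^2$.

Put $\tilde u=\max(|u|,e^{-H^2})$. For $x\in K$ define

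$$u^*(x)=\max_{a\in K}\ \tilde u(a)\,e^{W(x)-W(a)}(1+|a-x|/s)^{-N}.$$

We claim that

$$\sup_{D(x,s)}\tilde u\le e^{Cv}u^*(x)\qquad\text{if }x\in K,\ W(x)\le(C_0+1)H^2.\tag{3.4}$$

Start $Z$ at a point $z\in D(x,s)$. Let $\xi=\operatorname{Re}Z_\tau$, and let $\mathcal T$ be the event $|\operatorname{Im}Z_\tau|=H$. Since $u^*(x)\ge e^{-H^2}$ and $W\ge0$,

$$\log\tilde u(Z_\tau)\le\log u^*(x)+W(\xi)-W(x)+N\log(1+|\xi-x|/s)+CH^21_{\mathcal T}.\tag{3.5}$$

We bound the expectations of the terms on the right. First, $P_z(\mathcal T)\le v/H^2$. Next, $E_z\xi=\operatorname{Re}z$ and $\operatorname{Var}_z\xi=E_z\tau\le V(z)\le v$. Thus $E_z(\xi-x)^2\le2v$, and Taylor's formula gives

$$E_zW(\xi)-W(x)\le CHs+Cv\le Cv.$$

Finally,

$$E_z\log(1+|\xi-x|/s)=\int_0^\infty P_z\{|\xi-x|>\rho\}\frac{d\rho}{s+\rho}\le Cv,$$

where we use (3.1) for $s\le\rho\le1$ and Chebyshev's inequality for $\rho\ge1$. The function $\log\tilde u$ is subharmonic and is bounded on the strip $|y|\le H$. Taking expectations in (3.5) therefore proves (3.4).

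Now let $x\in K$ have $W(x)\le C_0H^2$, and let $x'$ attain the maximum that defines $u^*(x)$. Then $W(x')\le W(x)+H^2$. The inequality

$$1+|a-x|/s\le(1+|a-x'|/s)(1+|x'-x|/s)$$

shows that $u^*(x')=\tilde u(x')$. By (3.4) at $x'$ and Cauchy's estimate, $\tilde u\ge\tilde u(x')/2$ on an interval $J'=J(x',e^{-Cv}s)$. For $a\in J'\cap K$ we have $W(a)\le W(x')+Cv$ and $\nu(J(a,s))\le e^{Cv}\nu(J')$. Averaging over $J'$ gives

$$e^{-W(x)}u^*(x)\le e^{Cv}\int\frac{\tilde u(a)\,Q_0(da)}{(1+|a-x|/s)^N\,\nu(J(a,s))}.$$

By the choice of $N$, $\int(1+|a-x|/s)^{-N}\nu(dx)\le C\nu(J(a,s))$. Integrate the last display with respect to $\nu(dx)$ and apply (3.4). □

## 4. Proofs of the rates

### 4.1. Upper bounds

We first show that a mixture whose kernel is too wide must lie at a detectable distance from $f_0$.

**THEOREM 4.1.** *Let $s$, $v$, $x_1$, $w$ and $c_1$ be as in Lemma 3.3, with $v\ge1$. Let $T\ge1$, $h_0\le T$ and $Q_0(K)=1$. Suppose that there are $x^*\in J(x_1,Ts)$ and $0\le N\le Tv$ such that $q=Q_0(J(x^*,c_1s))$ satisfies*

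$$q\ge e^{-TH^2},\qquad\int w^{-N}dQ_0\le e^{Tv}q.\tag{4.1}$$

*Then there is a $C$, depending only on $K$ and $T$, such that for every probability measure $Q$ and every $h>h_0$,*

$$\int|f(\cdot;Q,h)-f_0|\le e^{-CH^2}\quad\text{implies}\quad h^2-h_0^2\le Cs^2/v.$$

PROOF. Put $t=h^2-h_0^2$ and $Q^t=Q*N(0,t)$, so that $f(\cdot;Q,h)=\phi_{h_0}*Q^t$. Let $j=\lceil C_2v\rceil$, where $C_2\ge T$ is chosen below. Define

$$G(z)=\big(g(z)\overline{g(\bar z)}\big)^j,\qquad L_0(a)=\int G(x+a)\,Q_0(dx),\qquad L(a)=\int G(x+a)\,Q^t(dx).$$

The function $G$ is entire and equals $|g|^{2j}$ on the real axis. By Lemma 3.3(iv),

$$|G(z)|\le e^{C(H^2+H|y|)}w(z)^{-2}.$$

By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-CH,CH]$, and it is bounded by $e^{CH^2}$. At frequency $\omega$, the characteristic functions of $Q^t$ and $Q_0$ differ by at most $e^{h_0^2\omega^2/2}\int|f(\cdot;Q,h)-f_0|$. Once $C_2$ is fixed, Fourier inversion shows that the constant in the hypothesis can be chosen so that

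$$|L(a)-L_0(a)|\le q/2\qquad\text{for all real }a.\tag{4.2}$$

Let $\xi=x_1-x^*$ and $\lambda=4B^2T$. Parts (i), (ii) and (iii) of Lemma 3.3 give, in turn,

$$L_0(\xi)\ge e^{2j}q,\qquad L_0(0)\le e^{Tv}q,\qquad L_0(\lambda\xi)\le e^{\lambda j}(1+\lambda T)^Ne^{Tv}q.$$

For the last bound we used $2B(\lambda T)^{1/2}=\lambda$ and $w(x)\le(1+\lambda T)w(x+\lambda\xi)$. By (4.2), the same three bounds hold for $L$ up to a factor of 2. Consequently

$$\log L(\xi)-(1-\lambda^{-1})\log L(0)-\lambda^{-1}\log L(\lambda\xi)\ge j-C_3v,\tag{4.3}$$

where $C_3$ does not depend on $C_2$. Take $C_2=C_3+T$, so that the right side is at least $v$.

On the other hand,

$$e^{a^2/2t}L(a)=\iint e^{a(x-\theta)/t}\,G(x)\,\phi_{\sqrt t}(x-\theta)\,dx\,Q(d\theta)$$

is the Laplace transform of a positive measure, and so is log-convex in $a$. The left side of (4.3) is therefore at most $(\lambda-1)\xi^2/2t$. Hence $t\le\lambda T^2s^2/(2v)$. □

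PROOF OF THEOREMS 2.1(i) AND 2.2(i). We verify (4.1) for large $H$, with $T$ independent of $H$ and of $(Q_0,h_0)\in\mathscr P_\beta(K,M)$.

For $\beta=0$, take $s=r(H)$, $v=1$, $x^*=x_0$ and $N=1+\log_2M$. Doubling at $x_0$ gives

$$Q_0(J(x_0,\lambda s))\le C\lambda^{N-1}q\qquad\text{for }\lambda\ge1.$$

Summing over dyadic shells gives the second part of (4.1). Now take $\lambda s$ to be a large constant. The moment bound and (3.2) give $q\ge cs^{N-1}\ge H^{-C}$, which implies the first part. Here $s^2/v=r(H)^2$. For a finite union of intervals this is of order $k^{-4}$, by Lemma 3.2.

For $0<\beta<\infty$, take $s=k^{-2/(1+2\beta)}$, $x^*=x_0$ and $N=0$. Lemma 3.2 gives $v\asymp s^{-\beta}$. Thus $q\ge e^{-Tv}\ge e^{-TH^2}$, and $s^2/v\asymp k^{-(4+2\beta)/(1+2\beta)}$.

For $\beta=\infty$, take $s=1/8$ and $N=0$. The moment bound provides an $x^*$ with $|x^*|\le C$ and $q\ge c$. Here $s^2/v\asymp1/k$.

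We now turn to the estimator. With probability tending to 1, $\operatorname{LPS}(Q_0,h_0)>-(n\log n)^{1/2}$, and then $\hat h_n\ge h_0$. By Lemma A.1, also with probability tending to 1, every $(Q,h)$ with $h>h_0$ and $\operatorname{LPS}(Q,h)>-(n\log n)^{1/2}$ satisfies $\int|f(\cdot;Q,h)-f_0|\le n^{-c}$.

Apply Theorem 4.1 with $H$ a sufficiently small fixed multiple of $(\log n)^{1/2}$. It gives $\hat h_n^2-h_0^2\le Cs^2/v$. Since $k(H)\asymp k_n$, and $r(H)\le Cr_n$ by (3.2), the stated bounds follow. □

### 4.2. Lower bounds

We construct indistinguishable pairs by duality, in the spirit of Donoho and Liu (1991).

**LEMMA 4.2.** *Let $\Gamma$ be an integrable function, $Q$ a probability measure and $\varepsilon,\delta>0$. Suppose that*

$$\int\psi\,\Gamma\le\varepsilon\int|\phi_h*\psi|\,dQ+\delta$$

*for all measurable $\psi$ with $|\psi|\le1$. Then there is a function $\chi$ with $|\chi|\le\varepsilon$ and $\int|\Gamma-\phi_h*(\chi Q)|\le2\delta$.*

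PROOF. By the Hahn–Banach theorem, the $L_1$ distance from $\Gamma$ to the convex set $\{\phi_h*(\chi Q):|\chi|\le\varepsilon\}$ equals

$$\sup_{|\psi|\le1}\Big\{\int\psi\,\Gamma-\varepsilon\int|\phi_h*\psi|\,dQ\Big\}.\qquad\square$$

We shall also use the fact that, when $|\psi|\le1$, the function $\phi_h*\psi$ is entire and bounded in modulus by $e^{y^2/2h^2}$.

PROOF OF THEOREM 2.2(ii) AND (iii). Let $H=(2\log n)^{1/2}$, $r=r(H)$ and $h_1^2=h_0^2+t$. Given $|\psi|\le1$, put

$$u_a=\phi_{(h_1^2-a)^{1/2}}*\psi,\qquad0\le a\le t.$$

Then $\partial u_a/\partial a=-u_a''/2$. Since $\bar m(r)\le C$, Cauchy's estimate and Lemma 3.4 give

$$\int|u_a''|\,dQ_0\le Cr^{-2}\Big(\int|u_a|\,dQ_0+n^{-2}\Big).$$

By Gronwall's inequality,

$$\int|u_t-u_0|\,dQ_0\le\big(e^{Ct/r^2}-1\big)\Big(\int|u_0|\,dQ_0+n^{-2}\Big).$$

Take $h_1=h_0+cr_n^2$. By (3.2), the first factor on the right is at most $\varepsilon/2$ if $c$ is small enough.

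Apply Lemma 4.2 with $h=h_1$, $Q=Q_0$ and $\Gamma=f_0-\phi_{h_1}*Q_0$, for which $\int\psi\,\Gamma=\int(u_t-u_0)\,dQ_0$. We obtain a $\chi$ with $|\chi|\le\varepsilon/2$ and

$$\int\big|f_0-\phi_{h_1}*((1+\chi)Q_0)\big|\le n^{-2}.$$

In particular, $(1+\chi)Q_0$ has total mass within $n^{-2}$ of 1. Normalizing it gives $Q_n$ and proves (ii).

The laws of the sample under $(Q_0,h_0)$ and $(Q_n,h_1)$ differ by $o(1)$ in total variation. Under the second law, $\hat h_n\ge h_1$ with probability tending to 1, because the law of $\operatorname{LPS}$ at the true parameter is the same for every mixture. The same conclusion therefore holds under the first law. This is the lower bound in (iii).

Since $\partial K$ is compact and $W$ is locally bounded, $(Q_0,h_0)$ belongs to $\mathscr P_0(K,M)$ for some $M$. Part (i) gives the upper bound. □

PROOF OF THEOREM 2.1(ii). It is enough to find two members of $\mathscr P_\beta(K,M)$ whose values of $h$ differ by at least $c\delta_n$ and whose densities are $O(n^{-2})$ apart in $L_1$. Let $Q_*$ be the standard Cauchy law conditioned on $K$. It is regular, with $W=\log(1+x^2)$. For $\beta=0$, apply Theorem 2.2(ii) to $Q_*$ with $h_0=1$ and $\varepsilon=1/2$, and use Lemma 3.2.

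Now let $\beta>0$ and $H=(2\log n)^{1/2}$. Take $s=k^{-2/(1+2\beta)}$ if $\beta<\infty$, and let $s$ be a small constant if $\beta=\infty$. Put $v=ks^{1/2}$, which tends to infinity.

Obtain $K'$ from $K$ by moving every finite endpoint inward by $s$, and let $Q'$ be the Cauchy law conditioned on $K'$. The endpoints of $K'$ are bounded, and its intervals and gaps have lengths bounded below. The constants of Section 3 for $K'$ and $Q'$ can therefore be taken independent of $s$. For a large constant $A$, set

$$t=\frac{s^2}{Av}\asymp\delta_n,\qquad Q_1=(1-e^{-Av})Q'+e^{-Av}Q_*,\qquad Q_1^t=Q_1*N(0,t).$$

We shall replace the part of $Q_1^t$ that falls outside $K$ by a small signed measure on $K'$.

Let $u=\phi_1*\psi$ with $|\psi|\le1$, and put $S=\int|u|\,dQ'+n^{-2}$. We claim that, for all real $a$,

$$\int|u(x+a)|\,(Q'+Q_*)(dx)\le e^{Cv(1+|a|/s)}S.\tag{4.4}$$

Each piece of $K\setminus K'$ can be translated into $K'$ by $\pm s$. Hence the left side is at most $C\int\sup_{D(x,\rho)}|u|\,Q'(dx)$, where $\rho=|a|+s$. Note that $v/s\ge k\ge H$. Lemmas 3.1 and 3.2, applied to $K'$, give

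$$\bar m(\rho)\le H\rho+Ck\rho^{1/2}\le Cv\rho/s.$$

When $\rho\le H$, the claim follows from Lemma 3.4. When $\rho>H$, it follows from the bounds $|u|\le1\le e^{H^2}S$ on the real axis and $H^2\le v\rho/s$.

Let $U$ be standard normal. A point of $K'$ can leave $K$ under the displacement $t^{1/2}U$ only if $|U|>(Av)^{1/2}$. By (4.4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\int_{\mathbb R\setminus K}|u|\,dQ_1^t&\le S\,E\Big[e^{Cv+C(v/A)^{1/2}|U|}\big(1\{|U|>(Av)^{1/2}\}+e^{-Av}\big)\Big]\\&\le e^{Cv-Av/4}S\le e^{-v}S,\end{aligned}$$

provided $A$ is large enough.

Apply Lemma 4.2 with $h=1$, $Q=Q'$ and $\Gamma=\phi_1*(Q_1^t|_{\mathbb R\setminus K})$. It yields a $\chi$ with $|\chi|\le e^{-v}$ such that the measure $Q_2=Q_1^t|_K+\chi Q'$ satisfies

$$\int\big|\phi_1*Q_2-f(\cdot;Q_1,(1+t)^{1/2})\big|\le2n^{-2}.$$

It remains to check that both pairs belong to the class. Every point of $K$ or $K'$ is an end of a segment of fixed length in the same set, and the Cauchy density varies by a bounded factor on such a segment. Hence $Q_1^t\ge cQ_1$, and so $Q_2\ge cQ_1$ for large $n$. Also $Q_1,Q_2\le CQ_*$, which gives the moment bound. The mass of $Q_2$ is $1+O(n^{-2})$, so we may normalize it without affecting these conclusions.

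Finally, let $\beta<\infty$, so that $v=s^{-\beta}$, and let $x\in\partial K$. Both measures give $J(x,\rho)$ mass at least $c\rho$ when $2s\le\rho\le1$, and at least $c\rho\exp(-As^{-\beta})$ when $\rho<2s$. In either case the mass is at least $\exp(-M\rho^{-\beta})$ for a fixed large $M$. Thus $(Q_2,1)$ and $(Q_1,(1+t)^{1/2})$ are the required pairs. □

## APPENDIX

The rates above depend on the accuracy of the fitted density only through its logarithm. Any polynomial accuracy is therefore enough, and a direct argument provides it.

**LEMMA A.1.** *Suppose that $\int|\theta|^{1/M}dQ_0\le M$ and $1/M\le h_0\le M$. There is a $c>0$, depending only on $M$, for which the following holds with probability tending to 1, uniformly in $(Q_0,h_0)$. Every $f=f(\cdot;Q,h)$ with $h\ge h_0$ and $\operatorname{LPS}(Q,h)>-(n\log n)^{1/2}$ satisfies $\int|f-f_0|\le n^{-c}$.*

PROOF. Write $F$ and $F_0$ for the measures with densities $f$ and $f_0$. Both densities and their derivatives are bounded by a constant that depends only on $M$.

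Divide the line into cells of length $n^{-1/4}$, and call a cell *good* if $f_0\ge n^{-1/16}$ throughout it. There are at most $n^{5/16}$ good cells. On the other cells $f_0\le2n^{-1/16}$ for large $n$. Their total probability is therefore at most

$$4n^{-1/32}+P\{|X_1|>n^{1/32}\}\le n^{-c}.$$

With probability tending to 1, all of the following hold.

(a) Each good cell $\Omega$ contains at most $(1+n^{-1/8})nF_0(\Omega)$ observations. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

(b) At most $n^{1-c}$ of the intervals $I_k$ fail to lie inside a good cell. The left end of such an interval either lies in a cell that is not good or is the largest observation in a good cell, so Markov's inequality applies.

(c) $F_0(I_k)\ge n^{-3}$ for every $k$.

(d) $\operatorname{LPS}(Q_0,h_0)\le(n\log n)^{1/2}$.

None of these events involves $f$. On a good cell $\Omega$, the derivative of $f/f_0$ is bounded by $Cn^{1/8}$, so $(f/f_0)^{1/2}$ oscillates by at most $Cn^{-1/16}$. For $I_k\subset\Omega$ it follows that

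$$\Big(\frac{F(I_k)}{F_0(I_k)}\Big)^{1/2}\le\frac1{F_0(\Omega)}\int_\Omega(ff_0)^{1/2}+Cn^{-1/16}.$$

For these intervals use $\log x\le2(x^{1/2}-1)$. For the remaining intervals, (c) bounds the log ratio by $3\log n$. By (a) and (b),

$$\sum_{k=1}^{n-1}\log\frac{F(I_k)}{F_0(I_k)}\le-2n\Big(1-\int(ff_0)^{1/2}\Big)+Cn^{1-c}\log n.$$

By (d) and the hypothesis on $\operatorname{LPS}(Q,h)$, the left side is at least $-2\sigma(n\log n)^{1/2}$. The inequality $(\int|f-f_0|)^2\le8(1-\int(ff_0)^{1/2})$ now gives the result, with a smaller $c$. □
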